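# Near-Optimal Reference Classes for Mixtures of Product Distributions in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Data is often pooled from many populations, and a reference class is meant to pick out the part of it that bears on a given query. For arbitrary distributions, the known efficient algorithms for k-DNF reference classes inflate the error by a polynomial factor, and finding conjunctive reference classes is as hard as learning DNF. We show that quasi-polynomial time suffices to overcome both obstacles when the examples *inside the target class* come from a mixture of polynomially many unknown product distributions. The examples outside the class, and all of the losses, may be arbitrary. Our algorithm outputs a circuit whose coverage and error are nearly those of the target, for any target computed by a constant-depth circuit. It also learns such circuits agnostically in quasi-polynomial time whenever the positive examples form such a mixture. The main tool is an algorithm for list-decoding a product distribution with arbitrary marginals to within polylogarithmic KL divergence.

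## Introduction

A hospital's records combine patients with many different underlying conditions. Given the condition, it is often reasonable to model a patient's findings as independent. Across the whole collection they are strongly dependent, and a finding that is rare overall may be routine within one small group. To make a prediction about a particular patient, we would like a set of cases that includes this patient, is large enough to learn from, and supports accurate prediction. Such a set is a *reference class*.

Juba (2016) and Hainline et al. (2019) cast the search for reference classes as a learning problem. Juba and Li (2020), motivated in part by data composed of heterogeneous populations, gave an algorithm for k-DNF classes on $n$ attributes whose error is within a factor $\tilde O(n^{k/2})$ of the best possible. The algorithm of Chlamtáč, Makarychev, and Vakilian (2023) for the underlying red-blue set cover problem improves the exponent to $k/3$. A guarantee of this size is informative only when the best class is almost free of errors.

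Conjunctions, which are the rules used to explain classifiers by Ribeiro, Singh, and Guestrin (2018), fare worse. Juba and Li showed that finding conjunctive reference classes under arbitrary distributions would let us learn DNF, even if the target makes no errors at all.

We ask whether these difficulties are really caused by having many populations. A single population with independent attributes can be handled by polynomial regression. That method breaks down for mixtures: we will see that for $n+1$ populations it can need degree $\Omega(\sqrt n)$ just to approximate a disjunction. We could try to learn the mixture first, but the general algorithms for doing so take time exponential in the number of populations (Feldman, O'Donnell, and Servedio 2008; Chen and Moitra 2019).

**Our contribution** We call a measure *$K$-simple* if it is bounded pointwise by a sum of $K$ product distributions. Every mixture of $K$ product distributions is $K$-simple. We assume nothing about their weights, their marginals, or how well they are separated.

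Suppose that the target class is computed by a constant-depth circuit, and that the data distribution restricted to this class is $K$-simple. We find a reference class that contains the query point and has at least $1-\gamma$ times the required coverage. Its conditional loss is at most $1+\gamma$ times the larger of the target's loss and a prescribed tolerance (Theorem 11). The running time is quasi-polynomial in all of the parameters, including $K$. The targets include k-DNFs for every $k$, conjunctions, and general DNFs. The output is a circuit, which need not have the form of the target.

The guarantee degrades gracefully. On a completely arbitrary distribution, we nearly match the target's total loss while covering nearly as much mass as any $K$-simple portion of the target (Theorem 10). We also obtain a quasi-polynomial time agnostic learner for constant-depth circuits that only needs the positive examples to be $K$-simple (Theorem 12). To our knowledge, no quasi-polynomial time algorithm was known for mixtures of polynomially many product distributions, even for noiseless learning of DNF.

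These results rest on Theorem 4. It says that if an arbitrary distribution shares mass $1/K$ with some product distribution, then we can find a quasi-polynomial list containing a product distribution within polylogarithmic KL divergence of it. This accuracy is far too coarse for density estimation. It suffices here because the degree needed to approximate a constant-depth circuit is only polylogarithmic in the inverse error.

We do not settle the best approximation ratio for arbitrary distributions, which Juba and Li left open.

**Relationship to other work** Linial, Mansour, and Nisan (1993) learned constant-depth circuits under the uniform distribution in quasi-polynomial time. Blais, O'Donnell, and Wimmer (2010) extended polynomial regression to arbitrary product distributions and to mixtures of a constant number of them. Wimmer (2010) treated permutation-invariant distributions, and Blanc et al. (2023) treated distributions that a small decision tree splits into uniform subcubes. Without distributional assumptions, Awasthi, Blum, and Sheffet (2010) learn disjunctions with approximation ratio about $n^{1/3}$, and Diakonikolas, Kane, and Ren (2025) reach nearly optimal error in time $2^{\tilde O(n^{1/3})}$.

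List-decodable estimation was developed by Charikar, Steinhardt, and Valiant (2017), and applied to conditional regression by Calderon et al. (2020). Polylogarithmic Euclidean error is achievable in quasi-polynomial time for Gaussian and subgaussian means (Diakonikolas, Kane, and Stewart 2018; Kothari, Steinhardt, and Steurer 2018; Diakonikolas et al. 2025). These results essentially give Theorem 4 when all marginals are bounded away from zero. They do not give it for rare attributes, which are the ones that make a long disjunction nontrivial. For such attributes, Euclidean error does not control KL divergence. The appropriate scale of each coordinate is unknown, and the rescaled coordinates have heavy tails.

We borrow several techniques. Lemma 5 is in the spirit of dependent random choice (Fox and Sudakov 2011). Lemma 6 uses random contractions, as in work on tensor decomposition (Barak, Kelner, and Steurer 2015; Ma, Shi, and Steurer 2016). Lemma 9 combines one-sided polynomial approximation (Kanade and Thaler 2014) with filtering against a known reference distribution (Klivans, Stavropoulos, and Vasilyan 2025).

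## Preliminaries

Examples lie in $\Omega=[q]^n$ with $q\ge2$, so attributes may be Boolean or categorical. A *literal* asserts that some attribute takes some value, and $I_i$ denotes the set of $q$ literals of attribute $i$. We identify an example with the set of $n$ literals that it satisfies. Circuits take literals as inputs and have AND, OR, and NOT gates of unbounded fan-in.

The following is the weighted task studied by Juba and Li (2020), with losses scaled to $[0,1]$ and the running time left unspecified.

**Definition 1** *In* weighted reference class search, *we receive a query point $x^*$, parameters $\mu,\gamma,\epsilon_0,\delta\in(0,1)$, and i.i.d. examples $(x,w)\in\Omega\times[0,1]$. An unknown target $h^*$ satisfies $h^*(x^*)=1$, $\Pr[h^*=1]\ge\mu$, and $\mathbb E[w\mid h^*=1]\le\epsilon^*$. With probability $1-\delta$, we must output a circuit $h$ such that $h(x^*)=1$, $\Pr[h=1]\ge(1-\gamma)\mu$, and*
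$$\mathbb E[w\mid h=1]\le\alpha\max\{\epsilon^*,\epsilon_0\}.$$
*We call $\alpha$ the* approximation factor.

To explain a classifier's decision on $x^*$, for instance, we let $w$ indicate that the classifier labels $x$ and $x^*$ differently.

We write $|P|$ for the total mass of a measure $P$ on $\Omega$. Inequalities between measures or vectors are pointwise.

**Definition 2** *A measure $P$ is* $K$-simple *if $P\le\nu_1+\dots+\nu_K$ for some product distributions $\nu_1,\dots,\nu_K$, not necessarily distinct.*

Restrictions and submeasures of a $K$-simple measure are $K$-simple. Any distribution on $K$ points is $K$-simple. So is any distribution whose attributes are independent given a hidden variable with $K$ values. For example, suppose that a patient has at most $r$ of $m$ possible diseases, and that the findings are independent given the diseases. Then the findings are $(m+1)^r$-simple, whatever the joint distribution of the diseases may be.

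We describe a product distribution $\nu_p$ by its vector $p$ of literal probabilities. For a vector $p$ and a set of literals $G$, let $p(G)=\sum_{j\in G}p_j$. Under $\nu_p$, the count $|x\cap G|$ is a sum of independent indicators with mean $p(G)$. For $t\ge p(G)$, the Chernoff bounds give
$$\nu_p[|x\cap G|\ge6t]\le2^{-6t},\qquad \nu_p[|x\cap G|\le p(G)/2]\le e^{-p(G)/8}.\tag{1}$$

The KL divergence of $\nu_p$ from $\nu_{\hat p}$ is $\mathrm{KL}(p\|\hat p)=\sum_jp_j\ln(p_j/\hat p_j)$. Given $\theta\in[-1,1]^{nq}$, the *tilt* $\hat p^\theta$ is obtained by multiplying each $\hat p_j$ by $e^{\theta_j}$ and renormalizing each attribute. Since $\ln z\le z-1$, and $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathrm{KL}(p\|\hat p^\theta)\le\mathrm{KL}(p\|\hat p)-\sum_j\theta_j(p_j-\hat p_j)+\sum_j\theta_j^2\hat p_j.\tag{2}$$
The left side is nonnegative, so taking $\theta$ to be the indicator of $G$ gives
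$$p(G)\le\mathrm{KL}(p\|\hat p)+2\hat p(G).\tag{3}$$

We use just one property of constant-depth circuits.

**Proposition 3** *Suppose that the entries of $p$ are positive multiples of $2^{-\rho}$, and that $f$ is computed by a circuit of size $s$ and constant depth $d$. For every $\eta\in(0,1)$, there are polynomials $f^-\le f\le f^+$ in the literals, of degree $\log^{O(d^2)}(2^\rho snq/\eta)$, with $\mathbb E_{\nu_p}[f^+-f^-]\le\eta$.*

**Proof:** Braverman (2010) showed that $\log^{O(d^2)}(s/\eta)$-wise independent bits fool circuits of size $s$ and depth $d$ to within $\eta$. By linear programming duality (Bazzi 2009), this is equivalent to having lower and upper bounding polynomials of that degree whose expectations under uniform bits are within $\eta$ of the circuit's.

Generate each attribute from its own $\rho$ uniform bits. Each literal is then a DNF with at most $2^\rho$ terms, so $f$ becomes a circuit of depth $d+2$ in the bits. Take bounding polynomials for this circuit with error $\eta/2$, and replace them by their conditional expectations given $x$. This preserves the inequalities and the expectations. Given $x$, the blocks of bits are independent, and the distribution of each depends only on its own attribute. So the degree does not increase. ■

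When an algorithm *guesses* an object, it draws it uniformly from a specified range, and we account for the chance of being right. We describe algorithms using real arithmetic and exact solutions of convex programs. The estimates leave enough slack for finite precision within the stated running times.

## Finding a hidden population

The *overlap* of two distributions $D$ and $\nu$ is the mass of the measure $\min\{D,\nu\}$. In this section, $L$ is the larger of $\lceil\log_2(2nqK)\rceil$ and a sufficiently large absolute constant.

**Theorem 4** *There is an algorithm that, given $K$ and examples from an arbitrary distribution $D$ on $\Omega$, runs in time $2^{L^{O(1)}}$ and outputs a product distribution $\nu_{\hat p}$ with all $\hat p_j\ge2^{-L}$. For every product distribution $\nu_p$ whose overlap with $D$ is at least $1/K$, with probability at least $2^{-L^{O(1)}}$,*
$$\mathrm{KL}(p\|\hat p)\le L^{16}.$$

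We start from the uniform distribution and repeatedly tilt it toward $p$. Each step removes an inverse polylogarithmic fraction of the divergence. Only polylogarithmically many steps are needed, so each may have a quasi-polynomially small chance of success.

A step has two parts. We first find *scales* $\sigma_j$ that bound nearly all of the unknown $p_j$ up to a constant factor, without being much larger than $\hat p$ in total. We then use these scales to normalize a moment tensor, and extract a tilt from it.

### Finding the scales

Let $\Delta=\mathrm{KL}(p\|\hat p)$. For a vector of scales $\sigma$, the *underestimated* literals are
$$B(\sigma)=\{j:p_j>512\sigma_j\}.$$

**Lemma 5** *Suppose that $\nu_p$ has overlap at least $1/K$ with $D$, that $\hat p\ge2^{-L}$, and that $\Delta\ge L^4$. Given $\hat p$, in time $2^{L^{O(1)}}$ and with probability $2^{-L^{O(1)}}$, we can find $\sigma\ge\hat p$ such that*
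$$\sum_j(\sigma_j-\hat p_j)\le400L^3\Delta\qquad\text{and}\qquad p(B(\sigma))\le L^4.$$

**Proof:** Since $\Delta\le nL\le2^{2L}$, we can guess a power of two $t\in[\Delta,2\Delta]$. Start with $\sigma=\hat p$, and write $B=B(\sigma)$ and $\beta=p(B)$. We will show that whenever $\beta>L^4$, with probability $2^{-O(L^2)}$ we can find a set of literals $G$ with
$$\sigma(G)<t\qquad\text{and}\qquad p(G\cap B)\ge\frac{\beta}{100L}.\tag{4}$$

Given such a set, double $\sigma$ on $G$. The potential $\sum_{j\in B}p_j\lceil\log_2(p_j/(512\sigma_j))\rceil$ lies between $\beta$ and $L\beta\le2^{2L}$, and it falls by $p(G\cap B)$. Thus each round multiplies it by at most $1-1/(100L^2)$, and within $200L^3$ rounds we reach $\beta\le L^4$. We guess when this happens. Each round adds less than $t$ to the sum of the scales, so the lemma follows.

*The procedure for finding $G$.* Let $W$ be the empirical measure of $2^{L^4}$ fresh examples. We will delete points from $W$ without renormalizing. For a sequence $\Pi$ of literals, let $W(\Pi)$ be the current mass of the points that satisfy all of them, and put
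$$G(\Pi)=\{j\notin\Pi:\ W(\Pi,j)\ge32\sigma_jW(\Pi)\}.$$
Call $\Pi$ *frequent* if it has fewer than $2L$ literals and $W(\Pi)\ge\omega$, where $\omega=2^{-3L^2}$.

While some frequent $\Pi$ has $\sigma(G(\Pi))\ge t$, take $G=G(\Pi)$ and delete all points $x$ with $|x\cap G|\ge18\sigma(G)$. Among the points satisfying $\Pi$, the count $|x\cap G|$ has average at least $32\sigma(G)$ and never exceeds $n$. So at least a $1/n$ fraction of these points is deleted, and the loop ends within $n/\omega$ iterations. We then guess one of the at most $2^{2L^2}$ frequent sequences and output its set $G(\Pi)$. The first condition in (4) holds because the loop has ended.

*Few points from the hidden population are deleted.* Let $P=\min\{D,\nu_p\}$. For the analysis, mark each sampled point $x$ with probability $P(x)/D(x)$. Consider all events that compare $|x\cap G|$ to an integer, for all $2^{nq}$ sets $G$. By Hoeffding's inequality and a union bound, with probability at least $1/2$, the marked empirical mass of every such event is within $2^{-L^3}$ of its $P$-mass. Assume that this holds.

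If $\sigma(G)\ge t$, then $p(G)\le3\sigma(G)$ by (3). Since $P\le\nu_p$, (1) shows that each iteration deletes marked mass at most $2^{-t}+2^{-L^3}$. The total marked mass deleted is therefore $2^{-\Omega(L^3)}$.

*Some frequent sequence works.* Suppose instead that, at the end, $p(G(\Pi)\cap B)<\beta/(100L)$ for every frequent $\Pi$. Let $W'$ consist of the surviving marked points $x$ such that
$$|x\cap B|\ge\frac\beta2\qquad\text{and}\qquad|x\cap B\cap G(\Pi)|\le\frac{6\beta}{100L}\ \text{ for all frequent }\Pi.$$
By (1) and a union bound, $|W'|\ge1/K-2^{-\Omega(L^3)}\ge2^{-L}$.

Draw $x$ from $W'/|W'|$, and then draw $j_1,\dots,j_{2L}$ uniformly without replacement from $x\cap B$. Write $\Pi_k=(j_1,\dots,j_k)$. Every draw has at least $\beta/4$ choices, so
$$\Pr[\Pi_k=\Pi]\le2^L(4/\beta)^k\,W(\Pi).\tag{5}$$
In particular, for $k<2L$, the probability that $\Pi_k$ is not frequent is at most $2^L2^{2L^2}\omega=2^{L-L^2}$. Define
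$$Y_k=\log_2\frac{W(\Pi_k)}{\sigma_{j_k}W(\Pi_{k-1})}.$$
We always have $Y_k\le L$, and $Y_k<5$ unless $j_k\in G(\Pi_{k-1})$. By the definition of $W'$, the latter event has probability at most $24/(100L)+2^{L-L^2}\le1/L$. Hence $\mathbb E\sum_kY_k\le6\cdot2L=12L$.

On the other hand, the sum telescopes, and the total mass of $W$ is at most one. Let $\pi$ be the distribution of $\Pi_{2L}$. By (5),
$$\sum_kY_k\ \ge\ \log_2\frac{\pi(\Pi_{2L})}{\prod_k(\sigma_{j_k}/\sigma(B))}\ -\ L\ +\ 2L\log_2\frac{\beta}{4\sigma(B)}.$$
The expectation of the first term is a KL divergence, and so is nonnegative. Also $\beta>512\sigma(B)$. Therefore $\mathbb E\sum_kY_k\ge-L+14L=13L$, a contradiction. ■

### Finding a direction

All norms below are Euclidean, which for matrices and tensors means the Frobenius norm, unless we say otherwise. The next lemma turns an exponentially small correlation with a rank-one tensor into a constant correlation with one of its factors.

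**Lemma 6** *For every $c_0\in(0,1)$ there is a $c_1>0$ with the following property. Given a nonzero tensor $T$ of order $\ell$, a polynomial time randomized algorithm outputs an index $a$ and a vector $V$. For any unit vectors $y_1,\dots,y_\ell$ with $|\langle T,y_1\otimes\dots\otimes y_\ell\rangle|\ge c_0^\ell\|T\|$, with probability at least $c_1^\ell$ we have $|\langle V,y_a\rangle|\ge c_1\|V\|>0$.*

We prove Lemma 6 in the appendix. Let $M=1024$.

**Lemma 7** *There are absolute constants $c,C>0$ such that the following holds. Suppose that $\sigma\ge\hat p\ge2^{-L}$ and $p\le M\sigma$, that $\nu_p$ has overlap at least $4\cdot2^{-\ell}$ with $D$, and that*
$$R^2:=\sum_j\frac{(p_j-\hat p_j)^2}{\sigma_j}\ge C\ell^2.$$
*Given $\hat p$, $\sigma$, and $\ell$, in time $2^{O(L\ell)}$ and with probability $2^{-O(L\ell)}$, we can find $\theta\in[-1,1]^{nq}$ with*
$$\sum_j\theta_j(p_j-\hat p_j)-\sum_j\theta_j^2\hat p_j\ge cR^2/\ell.$$

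**Proof:** Define
$$\chi_j(x)=\frac{\mathbf 1[j\in x]-\hat p_j}{\sqrt{\sigma_j}},\qquad m_j=\frac{p_j-\hat p_j}{\sqrt{\sigma_j}},\qquad u_j=\frac{p_j-\hat p_j}{\sigma_j}\in[-1,M].$$
Under $\nu_p$, the vector $\chi$ has mean $m$, with $\|m\|=R$, and covariance $\Sigma\preceq MI$.

Guess a power of two $r^2\in[R^2/(4\ell),R^2/(2\ell)]$. A single attribute contributes at most $\sum_{j\in I_i}(p_j^2+\hat p_j^2)/\sigma_j\le M+1\le r^2$ to $\|m\|^2$. Hence there are $\ell$ disjoint intervals of attributes, which we call *blocks*, such that the restriction $m^a$ of $m$ to block $a$ satisfies
$$r^2\le\|m^a\|^2\le2r^2.$$
Guess their endpoints. Let $\chi^a$ be the restriction of $\chi$ to block $a$. Let $X^a$ be the matrix $\chi^a\otimes\chi^a$, with zeros in the entries whose two literals belong to the same attribute. Our features, which we can compute, are
$$\Phi_a=\left(1,\ \chi^a/r,\ X^a/r^2\right),\qquad\Phi=\Phi_1\otimes\dots\otimes\Phi_\ell.$$

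*Second moments.* For a vector $z$, we have $\mathbb E_{\nu_p}\langle z,\chi^a\rangle^2\le(M+2r^2)\|z\|^2\le3r^2\|z\|^2$. To bound $\langle Z,X^a\rangle$, we may assume that $Z$ is symmetric, supported on block $a$, and zero on pairs of literals from the same attribute. Independence of the attributes then gives
$$\mathbb E_{\nu_p}\langle Z,X^a\rangle^2=(m^{\top}Zm)^2+4m^{\top}Z\Sigma Zm+2\,\mathrm{tr}(Z\Sigma Z\Sigma)\le14r^4\|Z\|^2.$$
By the triangle and Cauchy–Schwarz inequalities, $\mathbb E_{\nu_p}[\Phi_a\Phi_a^\top]\preceq18I$. The blocks are independent, so
$$\mathbb E_{\nu_p}[\Phi\Phi^\top]\preceq18^\ell I.\tag{6}$$

*A nonnegative test.* Let $\xi_a=\langle m^a,\chi^a\rangle$. This is the sum, over attributes $i$ in the block, of $\psi_i=u_{j(i)}-\bar u_i$. Here $j(i)$ is the literal of attribute $i$ that $x$ satisfies, and $\bar u_i=\sum_{j\in I_i}\hat p_ju_j$. For $j\in I_i$, put $z^a_j=\sqrt{\sigma_j}\,u_j(u_j-2\bar u_i)$. Then
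$$\sum_i\psi_i^2=\kappa_a+\langle z^a,\chi^a\rangle,\qquad\sum_{i\ne i'}\psi_i\psi_{i'}=\langle m^a\otimes m^a,X^a\rangle,$$
where $\kappa_a=\sum_i\mathbb E_{\nu_{\hat p}}\psi_i^2\le\|m^a\|^2$ and $\|z^a\|\le3M\|m^a\|$. Consequently, at every $x$,
$$\langle\Phi_a,y_a\rangle=\frac{\xi_a^2}{r^4}\ge0,\qquad\text{where }y_a=\left(\frac{\kappa_a}{r^4},\ \frac{z^a}{r^3},\ \frac{m^a\otimes m^a}{r^2}\right).\tag{7}$$
The first two parts of $y_a$ have norm $O(1/r^2)$. So $1\le\|y_a\|\le3$ when $C$ is large.

Under $\nu_p$, the variable $\xi_a$ is a sum of independent bounded terms, with mean at least $r^2$ and variance at most $2Mr^2$. By Bernstein's inequality, $\nu_p[\xi_a<r^2/2]\le e^{-\Omega(r^2)}$. Let $P$ be the restriction of $\min\{D,\nu_p\}$ to the points where $\xi_a\ge r^2/2$ for all $a$. Since $r^2\ge C\ell/4$, a large choice of $C$ gives $|P|\ge3\cdot2^{-\ell}$.

*Choosing a tensor.* Draw $N=2^{O(L\ell)}$ examples $x_1,\dots,x_N$. For the analysis, mark $x_k$ with probability $P(x_k)/D(x_k)$. The dimension and entries of $\Phi$ are at most $2^{O(L\ell)}$. By Hoeffding's inequality and (6), with probability at least $1/2$, the marked points have empirical mass at least $2\cdot2^{-\ell}$ and
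$$\frac1N\sum_{k\text{ marked}}\Phi(x_k)\Phi(x_k)^\top\preceq2\cdot18^\ell I.$$
Now find weights $\lambda_k\in[0,1/N]$ that maximize the concave function
$$\sum_k\lambda_k-12^{-\ell}\|T\|,\qquad\text{where }T=\sum_k\lambda_k\Phi(x_k).$$
The optimum is nonnegative, so $\|T\|\le12^\ell$.

Let $\zeta=\sum_{k\text{ marked}}(1/N-\lambda_k)$. Raising all marked weights to $1/N$ would increase the total weight by $\zeta$. By Cauchy–Schwarz, it would increase $\|T\|$ by at most $\sqrt{2\zeta\,18^\ell}$. Optimality therefore gives $\zeta\le12^{-\ell}\sqrt{2\zeta\,18^\ell}$, so $\zeta\le2\cdot8^{-\ell}\le2^{-\ell}$.

Thus the marked points keep weight at least $2^{-\ell}$. By (7), the quantity $\langle\Phi,y_1\otimes\dots\otimes y_\ell\rangle$ is at least $4^{-\ell}$ on each marked point, and is nonnegative on all the others. Hence
$$\langle T,y_1\otimes\dots\otimes y_\ell\rangle\ge8^{-\ell}\ge288^{-\ell}\,\|T\|\prod_a\|y_a\|.$$

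*Extracting the tilt.* Apply Lemma 6 with $c_0=1/288$ and the normalized vectors $y_a$. It gives $a$ and $V\neq0$ with $|\langle V,y_a\rangle|\ge c_1\|V\|$. Let $A$ be the matrix part of $V$. When $C$ is large, the first two parts of $y_a$ contribute at most $c_1\|V\|/2$. It follows that $A\ne0$ and
$$\|A^\top m^a\|\ge(c_1/4)\,\|A\|\,\|m^a\|.$$

Put $v=Ag$ for a standard Gaussian vector $g$. With probability at least $0.6$, we have $|\langle v,m^a\rangle|\ge\|A^\top m^a\|/2$. With probability at least $3/4$, we have $\|v\|\le2\|A\|$. So after guessing a sign, with constant probability,
$$\langle v,m^a\rangle\ge c_2\|v\|\,\|m^a\|>0,\qquad\text{where }c_2=c_1/16.$$

Rescale $v$ to have norm $c_2r$. Then $\|m^a-v\|^2\le\|m^a\|^2-c_2^2r^2$. Clip each $v_j$ to the interval $[-M\sqrt{\sigma_j},M\sqrt{\sigma_j}]$. This interval contains $m_j$, so the distance to $m^a$ does not increase, and
$$2\langle v,m^a\rangle-\|v\|^2\ge c_2^2r^2.$$
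Set $\theta_j=v_j/(2M\sqrt{\sigma_j})$ in block $a$, and $\theta_j=0$ elsewhere. Since $\hat p\le\sigma$,
$$\sum_j\theta_j(p_j-\hat p_j)-\sum_j\theta_j^2\hat p_j\ge\frac{\langle v,m^a\rangle}{2M}-\frac{\|v\|^2}{4M^2}\ge\frac{c_2^2r^2}{4M}.$$
As $r^2\ge R^2/(4\ell)$, this proves the lemma. ■

### The list-decoding algorithm

> **Input:** $K$ and examples from $D$
> **Output:** a product distribution $\nu_{\hat p}$
>
> Set $\hat p_j=1/q$ for all $j$. Guess a number of steps between $0$ and $L^{12}$. In each step:
> 1. Find scales $\sigma$ by Lemma 5.
> 2. Guess a set $H$ of at most $8L^4$ attributes.
> 3. Find $\theta$ by Lemma 7 with $\ell=8L^5$, ignoring the attributes in $H$. Set $\theta$ to zero on their literals.
> 4. Replace $\hat p$ by $(1-\frac1{2n})\hat p^\theta+\frac1{2nq}$.
>
> **Algorithm 1:** Find Population

**Proof of Theorem 4:** We always have $\hat p\ge1/(2nq)\ge2^{-L}$. Suppose that $\Delta=\mathrm{KL}(p\|\hat p)>L^{16}$ at the start of a step. We show that with probability $2^{-L^{O(1)}}$, the step reduces the divergence by $\Omega(\Delta/L^{10})$. The initial divergence is at most $2^L$, so $O(L^{11})$ successful steps suffice, and the theorem follows.

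Assume that Lemma 5 succeeds. Let $B=B(\sigma)$ and $P=\min\{D,\nu_p\}$. By (1), the points with $|x\cap B|\le6L^4$ have $P$-mass at least $2^{-L}$. There are at most $2^{6L^5}$ sets of at most $6L^4$ attributes. So for one such set $H$, the event
$$\mathcal E=\{x:\ \text{every literal of }x\cap B\text{ belongs to an attribute in }H\}$$
has $P(\mathcal E)\ge2^{-L-6L^5}\ge4\cdot2^{-\ell}$. Add to $H$ the at most $2L^4$ attributes $i$ with $p(B\cap I_i)>1/2$, which only enlarges $\mathcal E$. Assume that we guess this $H$.

On the attributes outside $H$, let $\nu_{p^*}$ be $\nu_p$ conditioned on avoiding $B$. It is a product distribution. We have $p^*\le2p$, and $p^*$ vanishes on $B$, so $p^*\le M\sigma$. On these attributes, we also have $\|p-p^*\|_1\le2p(B)\le2L^4$. The marginal of $P\mathbf 1_{\mathcal E}$ on them lies below both $\nu_{p^*}$ and the marginal of $D$. This gives the overlap required by Lemma 7 for $p^*$.

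It remains to bound $R^2=\sum_j(p^*_j-\hat p_j)^2/\sigma_j$ from below. Sums involving $p^*$ range over the literals of attributes outside $H$. For $0\le z\le2^L$,
$$z\ln z-z+1\le3L\,\frac{(z-1)^2}{z+1}.$$
Indeed, the left side is at most $(z-1)^2$, which suffices for $z\le3$. For $z\ge3$, the left side is at most $Lz$ and the fraction is at least $z/3$.

Apply this with $z=p_j/\hat p_j$, multiply by $\hat p_j$, and sum. We obtain $\sum_j(p_j-\hat p_j)^2/(p_j+\hat p_j)\ge\Delta/(3L)$. Each attribute contributes at most $2$ to this sum, and each summand is $3$-Lipschitz in $p_j$. Hence
$$\Delta^*:=\sum_j\frac{(p^*_j-\hat p_j)^2}{p^*_j+\hat p_j}\ge\frac{\Delta}{3L}-22L^4\ge\frac{\Delta}{6L}.$$
Let $\phi_j=(p^*_j-\hat p_j)/(p^*_j+\hat p_j)\in[-1,1]$. By Cauchy–Schwarz and Lemma 5,
$$(\Delta^*)^2=\Big(\sum_j\phi_j(p^*_j-\hat p_j)\Big)^2\le R^2\sum_j\phi_j^2\sigma_j\le R^2\left(\Delta^*+400L^3\Delta\right).$$
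Therefore $R^2=\Omega(\Delta/L^5)=\Omega(L^{11})$, which exceeds $C\ell^2$.

So Lemma 7 applies to $p^*$. Replacing $p^*$ by $p$ in its conclusion costs at most $2L^4$. Mixing with the uniform distribution in step 4 increases the divergence by at most $-n\ln(1-\frac1{2n})\le1$. By (2), the divergence falls by at least
$$cR^2/\ell-2L^4-1=\Omega(\Delta/L^{10}).\qquad\blacksquare$$

By repeating Algorithm 1, we obtain an explicit mixture that dominates most of any given simple part of the data.

**Corollary 8** *Given $K$, $\epsilon$, and examples from $D$, in time $\exp(\log^{O(1)}(nqK/\epsilon))$ we can find product distributions $\hat\nu_1,\dots,\hat\nu_J$ and a number $\Lambda\le\exp(\log^{O(1)}(nqK/\epsilon))$ with the following property. For every $K$-simple $P\le D$, with probability $1-\epsilon$, there is a measure $P'\le P$ such that*
$$|P'|\ge|P|-\epsilon\qquad\text{and}\qquad P'\le\Lambda\bar\nu,\quad\text{where }\bar\nu=\frac1J\sum_l\hat\nu_l.$$
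*All literal probabilities of the $\hat\nu_l$ are positive multiples of $2^{-\rho}$, for some $\rho=O(\log(nqK/\epsilon))$.*

**Proof:** Write $P=\sum_zP_z$ with $P_z\le\nu_z$, and discard the parts of mass less than $\epsilon/(2K)$. Each remaining $\nu_z$ has overlap at least $\epsilon/(2K)$ with $D$. Use Theorem 4 with $2K/\epsilon$ in place of $K$, and define $L$ accordingly. After $J=2^{L^{O(1)}}$ independent runs, with probability $1-\epsilon$, every remaining $\nu_z=\nu_p$ has an output $\hat p$ with $\mathrm{KL}(p\|\hat p)\le L^{16}$.

Let $\tau=1/L$. For $0\le y\le2^L$,
$$y^{1+\tau}-1-(1+\tau)(y-1)\le4\tau(y\ln y-y+1).$$
To see this, note that both sides and their derivatives vanish at $y=1$, and compare second derivatives using $y^\tau\le2$. Applying this attribute by attribute gives
$$\mathbb E_{\nu_p}\left[(\nu_p/\nu_{\hat p})^\tau\right]\le e^{4\tau\,\mathrm{KL}(p\|\hat p)}.$$
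By Markov's inequality, $\nu_p/\nu_{\hat p}$ exceeds $\Lambda_0=e^{4L^{16}}(2K/\epsilon)^L$ with $\nu_p$-probability at most $\epsilon/(2K)$. Remove this event from $P_z$, and let $P'$ be the sum of what remains.

Finally, round the literal probabilities to multiples of $2^{-2L-2}$, keeping each attribute's sum equal to one. This shrinks the probability of any example by at most a factor of two. We may take $\Lambda=2KJ\Lambda_0$. ■

## Reference classes from a list of populations

We now let examples carry a *benefit* $b\in\{0,1\}$ as well as a loss $w\in[0,1]$. Reference class search is the case $b=1$. The *covered measure* of a target $h^*$ assigns to each point $x'$ the mass $\Pr[x=x',\,b=1]\,h^*(x')$.

In the rest of the paper, $h^*$ has size at most $s$ and constant depth $d$, the algorithms are given $s$, $d$, and $K$, and
$$Q(\epsilon)=\exp\left(\log^{O(d^2)}(nqsK/\epsilon)\right).$$

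We cannot simply run polynomial regression for each listed population. A polynomial that approximates $h^*$ under $\hat\nu_l$ may be enormous on data that the list does not explain, and a tiny amount of such data can ruin the fit. We instead fit two polynomials. The lower one is charged for the loss, the upper one is credited with the coverage, and the two must nearly agree under $\bar\nu$. Where they disagree, the dominated data has almost no mass, so we can stop giving credit for that region.

Split $\Omega$ into $J$ *cells*, putting $x$ in the first cell $l$ that maximizes $\hat\nu_l(x)$. Let $\eta=\epsilon^4/(2\Lambda)$. Let $\mathcal V$ be the linear space of functions that are polynomials on each cell, with the degree given by Proposition 3 for error $\eta/J$. Then $\dim\mathcal V\le Q(\epsilon)$.

Let $\hat{\mathbb E}$ denote the average over a fresh sample of examples, and let $\hat{\mathbb E}_{\bar\nu}$ denote the average over a sample that we draw from $\bar\nu$. Both samples have size $\mathrm{poly}(\dim\mathcal V/\eta)$. Write $(y)_+=\max\{y,0\}$.

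> **Input:** target coverage $\mu$, the space $\mathcal V$, and the two samples
> **Output:** a function $\varphi:\Omega\to[0,1]$
>
> Set $A=\Omega$, and repeat:
> 1. Find $g^-,g^+\in\mathcal V$ that minimize $\hat{\mathbb E}[w\,(g^-)_+]$ subject to
> $$\hat{\mathbb E}[b\,\mathbf 1_A\min\{1,g^+\}]\ge\mu-3\epsilon,\qquad\hat{\mathbb E}_{\bar\nu}[(g^+-g^-)_+]\le\eta/\epsilon.$$
> If this linear program is infeasible, return $\varphi=0$.
> 2. Let $Z=\{x:g^+(x)-g^-(x)>\epsilon\}$.
> 3. If $\hat{\mathbb E}[b\,\mathbf 1_{A\cap Z}]\le\epsilon$, return $\varphi=\min\{1,(g^-)_+\}$. Otherwise replace $A$ by $A\setminus Z$.
>
> **Algorithm 2:** Fractional Reference Class

**Lemma 9** *Suppose that the covered measure of $h^*$ has a $K$-simple submeasure $P$ with $|P|\ge\mu$. Corollary 8 followed by Algorithm 2 runs in time $Q(\epsilon)$, and with probability $1-3\epsilon$ returns $\varphi$ with*
$$\mathbb E[b\varphi]\ge\mu-6\epsilon\qquad\text{and}\qquad\mathbb E[w\varphi]\le\mathbb E[wh^*]+2\epsilon.$$

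**Proof:** Each update of $A$ removes more than $\epsilon$ of the empirical mass, so there are at most $1/\epsilon$ updates. This gives the running time.

The sets $Z$ are linear threshold functions over $\mathcal V$. The sets $A$ are Boolean combinations of at most $1/\epsilon$ of them, and $\varphi$ is a clipped member of $\mathcal V$. By standard VC and pseudo-dimension bounds, with probability $1-\epsilon$, the empirical averages of $b\mathbf 1_Ah^*$, $b\varphi$, $w\varphi$, and $wh^*$ are all accurate to within $\epsilon$, and the empirical estimates of $\bar\nu(Z)$ are accurate to within $\eta$. This holds uniformly over the possible $A$, $Z$, and $\varphi$. Assume that it does, and that Corollary 8 provides $P'$.

Apply Proposition 3 to $h^*$ under each $\hat\nu_l$, and use the resulting polynomials on cell $l$. This defines $f^-,f^+\in\mathcal V$ with $f^-\le h^*\le f^+$ everywhere. On cell $l$ we have $\bar\nu\le\hat\nu_l$, so $\mathbb E_{\bar\nu}[f^+-f^-]\le\eta$. By Markov's inequality, the pair $(f^-,f^+)$ meets the second constraint with probability $1-\epsilon$.

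We claim that this pair meets the first constraint in every iteration. By the second constraint, every set $Z$ that we remove satisfies $\bar\nu(Z)\le\eta/\epsilon^2+\eta\le2\eta/\epsilon^2$. The removed sets therefore have total $P'$-mass at most $2\Lambda\eta/\epsilon^3=\epsilon$. Thus
$$\hat{\mathbb E}[b\mathbf 1_A\min\{1,f^+\}]\ge\hat{\mathbb E}[b\mathbf 1_Ah^*]\ge P'(A)-\epsilon\ge\mu-3\epsilon.$$

Since $(f^-)_+\le h^*$, the optimum of every linear program is at most $\hat{\mathbb E}[wh^*]$. This gives the bound on the loss.

At termination, $\varphi\ge\min\{1,g^+\}-\epsilon$ outside $Z$. The set $A\cap Z$ contributes at most $\epsilon$ to the first constraint. So $\hat{\mathbb E}[b\varphi]\ge\mu-5\epsilon$, which gives the bound on the coverage. ■

We still need to make the output Boolean and include the query point. Random rounding is accurate except on individual points of large probability. We decide those points, together with $x^*$, separately.

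**Theorem 10** *There is an algorithm that, given $x^*$, $\mu$, $\epsilon$, and examples $(x,b,w)$ from an arbitrary distribution, runs in time $Q(\epsilon)$ and outputs a circuit $h$ with $h(x^*)=1$. Suppose that $h^*$ has size at most $s$ and depth $d$, that $h^*(x^*)=1$, and that its covered measure has a $K$-simple submeasure of mass at least $\mu$. Then with probability $1-\epsilon$,*
$$\mathbb E[bh]\ge\mu-\epsilon\qquad\text{and}\qquad\mathbb E[wh]\le\mathbb E[wh^*]+\epsilon.$$
*The same holds with the query point omitted.*

**Proof:** It suffices to obtain errors and failure probability $O(\epsilon)$ for small $\epsilon$. Let $S$ consist of $x^*$ and the points of $\lceil\epsilon^{-4}\rceil$ examples. With probability $1-\epsilon$, it contains every point of probability at least $\epsilon^3$.

Modify the examples by setting $b=w=0$ on $S$. Apply Lemma 9 to the modified examples for every target coverage $\mu'\in[0,1]$ that is a multiple of $\epsilon$. Round each resulting $\varphi$ to a Boolean function $h_{\mu'}$ using a pairwise independent hash function, so that $\Pr[h_{\mu'}(x)=1]$ is within $\epsilon$ of $\varphi(x)$. The coverage and the loss of $h_{\mu'}$ outside $S$ each have variance at most $\epsilon^3$. By Chebyshev's inequality, with probability $1-2\epsilon$, both are within $2\epsilon$ of those of $\varphi$.

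A *candidate* equals some $h_{\mu'}$ outside $S$, and takes arbitrary values on $S$ subject to accepting $x^*$. Let $P$ be the given submeasure. Consider the candidate that agrees with $h^*$ on $S$ and has $\mu'\le P(\Omega\setminus S)<\mu'+\epsilon$. The restriction of $P$ to $\Omega\setminus S$ is $K$-simple. So by Lemma 9, with probability $1-O(\epsilon)$, this candidate has coverage at least $\mu-9\epsilon$ and loss at most $\mathbb E[wh^*]+4\epsilon$.

A fresh sample of size $\mathrm{poly}(1/\epsilon)$ estimates the coverage and loss of all candidates to within $\epsilon$, with probability $1-\epsilon$. Among the candidates with empirical coverage at least $\mu-10\epsilon$, choose one of least empirical loss. For each $\mu'$, this is a knapsack problem whose benefits are sample counts, so dynamic programming solves it in polynomial time. The chosen candidate has coverage at least $\mu-11\epsilon$ and loss at most $\mathbb E[wh^*]+6\epsilon$. ■

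Our guarantee for reference classes follows.

**Theorem 11** *Suppose that the target $h^*$ has size at most $s$ and constant depth $d$, and that the distribution of $x$ restricted to $\{h^*=1\}$ is $K$-simple. Then weighted reference class search can be solved with approximation factor $1+\gamma$ in time*
$$\exp\left(\log^{O(d^2)}\frac{nqsK}{\mu\gamma\epsilon_0\delta}\right).$$

**Proof:** Let $\epsilon$ be a small constant multiple of $\mu\gamma\epsilon_0\delta$. Run the algorithm of Theorem 10 with $b=1$, for every target coverage in $[0,1]$ that is a multiple of $\epsilon$. Let $\mu^*=\Pr[h^*=1]$. With probability $1-\epsilon$, one output has probability at least $\mu^*-2\epsilon$ and total loss at most $\epsilon^*\mu^*+\epsilon$. Its conditional loss is at most $\epsilon^*+O(\epsilon/\mu)$.

Estimate the probability and total loss of every output to within $\epsilon$. Among the outputs with estimated probability at least $\mu-3\epsilon$, return one with the least estimated conditional loss. These conditional losses are estimated to within $O(\epsilon/\mu)$. So the returned class has probability at least $\mu-4\epsilon\ge(1-\gamma)\mu$, and its conditional loss is at most $\epsilon^*+O(\epsilon/\mu)\le\epsilon^*+\gamma\epsilon_0$. ■

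## Example application: learning with heterogeneous positive examples

In many classification problems, the positive examples arise from a number of distinct causes, while the negative examples consist of everything else. We need a model only for the former.

**Theorem 12** *Let $(x,y)\in\Omega\times\{0,1\}$ be distributed so that the measure $x'\mapsto\Pr[x=x',\,y=1]$ is $K$-simple. In time $Q(\epsilon)$ and with probability $1-\epsilon$, we can find a circuit $h$ such that*
$$\Pr[h(x)\ne y]\le\min_{h^*}\Pr[h^*(x)\ne y]+\epsilon,$$
*where the minimum is over circuits of size at most $s$ and constant depth $d$. In particular, this holds for arbitrary labels when $x$ is drawn from a mixture of $K$ product distributions.*

**Proof:** Put $b=y$ and $w=1-y$. Then every $h$ satisfies $\Pr[h(x)\ne y]=\mathbb E[b]-\mathbb E[bh]+\mathbb E[wh]$. The entire covered measure of the optimal $h^*$ is $K$-simple.

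Run the algorithm of Theorem 10, without a query point, for every target coverage in $[0,1]$ that is a multiple of $\epsilon$. For the multiple just below $\mathbb E[bh^*]$, the output has error at most $3\epsilon$ more than $h^*$, with probability $1-\epsilon$. Select the best output on a fresh sample, and rescale $\epsilon$. ■

## Discussion

Quasi-polynomial time is needed for general constant-depth targets, even when $K=1$. Kharitonov (1993) proved a quasi-polynomial lower bound for learning them under the uniform distribution, assuming that factoring is subexponentially hard.

The freedom to output a general circuit is needed too. Given an instance of red-blue set cover with $K$ elements, take the uniform distribution on the elements, with one attribute for each set. Let the blue elements carry benefit and the red elements carry loss. This distribution is $K$-simple. A monotone disjunction meeting the guarantee of Theorem 10 with $\epsilon<1/K$ would solve the instance exactly, and this problem is NP-hard.

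Finally, a single low-degree polynomial cannot replace our list of populations. Approximating OR on $\{0,1\}^n$ to pointwise error $1/3$ requires degree $\Omega(\sqrt n)$ (Nisan and Szegedy 1994). By the minimax theorem and averaging over permutations, there is a permutation-invariant distribution under which every polynomial of smaller degree has expected absolute error at least $1/3$. Now, independent bits of bias $i/n$ have Hamming weight exactly $i$ with probability at least $1/(n+1)$. So this distribution is at most $n+1$ times the sum of just $n+1$ product distributions, and in particular it is $(n+1)^2$-simple.

## Directions for future work

We have made no attempt to optimize the exponents, and the algorithm is not practical as it stands. For k-DNFs with constant $k$, it would be valuable to know what approximation factor is possible in polynomial time when the target class is polynomially simple.

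It is also natural to allow some dependence within each population. Algorithm 2 only needs listed distributions that we can evaluate and sample, and under which the target has low-degree bounding polynomials. For models that admit such polynomials, the missing ingredient is an analogue of Theorem 4.

For arbitrary distributions, the best ratio remains open. Our results show that any instance that is hard for quasi-polynomial time, with general circuits allowed as outputs, must have substantial mass inside the target class that no quasi-polynomial collection of product distributions dominates.

## Appendix: proof of Lemma 6

The algorithm guesses $a\in\{1,\dots,\ell\}$. Starting from $T_0=T$, for each $i<a$ it forms $T_i=T_{i-1}(g_i,\cdot)$ by contracting the first remaining mode with an independent standard Gaussian vector $g_i$. It then contracts all modes of $T_{a-1}$ except the first with a single standard Gaussian tensor, and outputs the resulting vector $V$. When $a=\ell$, this Gaussian tensor is a scalar.

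Let $\tau=4/c_0$, and define
$$\varrho_i=\frac{|\langle T_i,y_{i+1}\otimes\dots\otimes y_\ell\rangle|}{\|T_i\|}\le1.$$
By assumption, $\varrho_0\ge c_0^\ell$. Call the index $i$ *good* if $\|T_{i-1}(y_i,\cdot)\|\ge\|T_{i-1}\|/(2\tau)$.

Suppose that $i$ is not good, and write $g_i=\gamma y_i+g^\perp$ with $g^\perp$ orthogonal to $y_i$. Consider the following three events.

1. The coefficient $\gamma$ lies in $[\tau,2\tau]$. This has a positive probability that depends only on $c_0$.
2. The numbers $T_{i-1}(g^\perp,y_{i+1},\dots,y_\ell)$ and $T_{i-1}(y_i,\dots,y_\ell)$ do not have opposite signs. By symmetry, this has probability at least $1/2$.
3. We have $\|T_{i-1}(g^\perp,\cdot)\|\le2\|T_{i-1}\|$. By Markov's inequality applied to the square, this has probability at least $3/4$.

The first event is independent of the other two. So all three occur with probability at least some $c'>0$ depending only on $c_0$. When they do, the numerator of $\varrho_i$ is at least $\tau$ times that of $\varrho_{i-1}$. Since $i$ is not good, we also have $\|T_i\|\le3\|T_{i-1}\|$. Hence $T_i\neq0$ and $\varrho_i\ge(\tau/3)\varrho_{i-1}$.

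This cannot happen for all $\ell$ indices, since it would give $\varrho_\ell\ge(4/3)^\ell>1$. Therefore, with probability at least $(c')^\ell$, the sequence of contractions reaches a good index with a nonzero tensor. With probability $1/\ell$, we have guessed this index as $a$.

In that case, $\langle V,y_a\rangle$ is a centered Gaussian with standard deviation at least $\|T_{a-1}\|/(2\tau)$, and $\mathbb E\|V\|^2=\|T_{a-1}\|^2$. So with probability at least $0.6-1/4>1/3$,
$$|\langle V,y_a\rangle|\ge\frac{\|T_{a-1}\|}{4\tau}\qquad\text{and}\qquad\|V\|\le2\|T_{a-1}\|.$$
The overall success probability is at least $(c')^\ell/(3\ell)\ge(c'/3)^\ell$. The lemma holds with $c_1=\min\{1/(8\tau),\,c'/3\}$. ■
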